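# Noise Selects Nondegenerate Solutions: Limit and Identification Properties of Normal Map-Based Proximal SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification theorems for stochastic proximal methods, including that of Qiu, Jiang, and Milzarek for the normal map-based method Norm-SGD, assume strict complementarity at the limit of the iterates. When solutions are not unique, this limit is random and the assumption cannot be checked in advance. We show that gradient noise enforces it. For convex problems with growth of order $p>2$ and noise that excites every direction, the limit lies almost surely in the relative interior of the solution set if the step sizes $k^{-\gamma}$ satisfy $\frac12<\gamma\le\frac{p}{2p-2}$. The limit is then strictly complementary as soon as one solution is, and the upper threshold is sharp. A single schedule works for all semialgebraic convex problems, and noisy Douglas–Rachford splitting with this schedule finds maximally complementary solutions of linear and semidefinite programs. For nonconvex problems with Kurdyka–Łojasiewicz exponent $\frac12$, including quadratic programs, and step sizes $a/k$ with $a$ large, the limit is almost surely a generic local minimizer. For $\ell_1$-regularized regression, ordinary sampling noise suffices, and we characterize when the support is identified.

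## 1. Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^d}\ \psi(x):=f(x)+\varphi(x)$$

and the following method of Qiu, Jiang, and Milzarek [21].

> **Norm-SGD.** Fix $\lambda>0$, step sizes $\alpha_k>0$, and $z^0\in\mathbb R^d$. For $k=0,1,\dots$, set
> $$x^k=\operatorname{prox}_{\lambda\varphi}(z^k),\qquad z^{k+1}=z^k-\alpha_k\big(g^k+\lambda^{-1}(z^k-x^k)\big),$$
> where $g^k=\nabla f(x^k)+e^k$ is a stochastic gradient.

In terms of the normal map $F(z):=\nabla f(x)+\lambda^{-1}(z-x)$, where $x=\operatorname{prox}_{\lambda\varphi}(z)$, the update reads

$$z^{k+1}=z^k-\alpha_k\big(F(z^k)+e^k\big).\tag{1.1}$$

The iterates are adapted to a filtration $\{\mathcal F_k\}$, and $\mathbb E_k,\mathbb P_k$ denote conditioning on $\mathcal F_k$. Except in Section 5, we assume the following.

- **(H.1)** $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$, and $\varphi$ is convex, lower semicontinuous, and proper.
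- **(H.2)** $\psi$ is bounded from below.
- **(S.1)** $\mathbb E_k[e^k]=0$.
- **(S.2)** $\mathbb E_k\|e^k\|^2\le\sigma^2$.
- **(S.3)** $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
- **(S.4)** $\mathbb E_k|\langle v,e^k\rangle|\ge\varsigma>0$ for all unit vectors $v$.

Condition (S.4) is the usual excitation condition in work on saddle avoidance [18]. It can be enforced by adding independent Gaussian noise of any fixed positive variance to $g^k$.

For definable $\psi$ and suitable step sizes, it is shown in [21] that bounded runs converge almost surely (a.s.) to a random stationary point $x^*$. The active manifold is then identified in finite time [21, Theorem 4.7], provided that $\varphi$ is partly smooth at $x^*$ and that, a.s.,

$$0\in\operatorname{ri}\partial\psi(x^*).\tag{SC}$$

Polyhedral functions, group norms, and the nuclear norm are partly smooth throughout their domains. The strict complementarity condition (SC) is more problematic, because it concerns the unknown output of the algorithm. Other stochastic identification theorems either assume a unique solution [9, 16] or also impose (SC) at the limit [13, 20].

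Without noise, (SC) can fail systematically even if almost all solutions satisfy it. Write $t_\pm=\max\{\pm t,0\}$, let $p>2$, and consider

$$f(x)=\phi(x_1+x_2),\qquad\phi(s)=\int_0^s\min\{1,t_+^{p-1}\}\,dt,\qquad\varphi=\iota_{\{x_2\ge0\}}.\tag{1.2}$$

The solutions form the wedge $\{x_2\ge0,\ x_1+x_2\le0\}$. Its interior points satisfy (SC), and its vertex does not. Yet the noise-free method with small steps converges to the vertex whenever $1>z_1^0>|z_2^0|$.

Our aim is to determine where in the solution set the stochastic method ends. Our contributions are as follows.

- *(Convex problems)* Under an explicit step size condition, the law of $x^*$ has full support on the solution set and gives no mass to its relative boundary. Hence (SC) holds a.s. if it holds at a single solution (Theorem 3.2).
- *(Sharp threshold)* For growth of order $p$ and $\alpha_k\asymp k^{-\gamma}$, the condition is $\gamma\le p/(2p-2)$. The conclusion fails for every larger $\gamma\le1$ (Theorem 3.4).
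- *(Conic programs)* Noisy Douglas–Rachford splitting converges to a maximally complementary solution. It identifies the optimal partition of every solvable linear program in finite time (Corollary 3.5).
- *(Nonconvex problems)* Under a Kurdyka–Łojasiewicz (KL) inequality with exponent $\frac12$, the limit is a.s. a local minimizer. It satisfies (SC) if a dense set of local minimizers does and $\psi$ is definable. No strict saddle property is assumed (Theorem 4.2 and Corollary 4.3).
- *(Sampling noise)* In $\ell_1$-regularized regression, sampling noise has no component along the solution set. We show that the limit nevertheless has maximal support (Theorem 5.1).

### 1.1. The two scales

Let $\mathcal S$ be the set of local minimizers of $\psi$, and put

$$Z:=F^{-1}(0),\qquad\rho_k:=\Big(\sum\nolimits_{j\ge k}\alpha_j^2\Big)^{1/2}.$$

The following heuristic explains the threshold. The noise that remains after iteration $k$ can displace the limit by about $\rho_k$. Under growth of order $p$, the iterates fluctuate around $Z$ at a distance of about $\alpha_k^{1/p}$. If $\alpha_k^{1/p}=O(\rho_k)$, then at every scale the noise has a fixed chance of moving the limit off a thin set. A zero–one law turns this chance into certainty.

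### 1.2. Negligible sets

A closed set $N\subseteq\mathbb R^d$ is *porous in* $X\subseteq\mathbb R^d$ if there are $\vartheta\in(0,1]$ and $r_0>0$ such that, for all $q\in N$ and $r\in(0,r_0)$, some $y\in X$ satisfies

$$\|y-q\|\le r\qquad\text{and}\qquad\operatorname{dist}(y,N)\ge\vartheta r.$$

A set is *negligible in* $X$ if it is covered by countably many such sets. Definability always refers to an o-minimal structure on the real field [7].

### 1.3. Further background

Strict complementarity holds after a generic linear perturbation of a convex objective [8], but this changes the solution set. When (SC) fails, one can still identify a union of manifolds [6, 10]. Interior-point methods are known to approach the relative interior of the optimal face [12]. We are not aware of a corresponding result for stochastic gradient methods, even when $\varphi=0$.

Avoidance theorems for nonsmooth problems [2, 5] exclude *active strict saddles*, which presupposes an active manifold. Qiu, Ma, Milzarek, and Zhang [22] prove such a theorem for Norm-SGD, and the preprint [26] treats certain sparse penalties without (SC). These results concern unstable points, whereas most points that we exclude are minimizers. The diffusion of SGD along a smooth manifold of minimizers is described in [14, 17] in the limit of small constant step sizes.

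We borrow several techniques. The passage from a uniform conditional probability to an almost sure statement goes back to Pemantle [18], who also studied atoms of the limit of a time-dependent urn [19]. Our change of measure is a discrete version of the argument behind the support theorem for diffusions [25]. The convergence step in Section 3 is the standard quasi-Fejér argument [3, 4].

## 2. Preliminaries and basic properties

The normal map is Lipschitz with modulus $L_\lambda:=L+2/\lambda$, and $F(z)\in\partial\psi(\operatorname{prox}_{\lambda\varphi}(z))$. Conversely,

$$g\in\partial\psi(x),\quad z=x+\lambda(g-\nabla f(x))\quad\Longrightarrow\quad\operatorname{prox}_{\lambda\varphi}(z)=x,\quad F(z)=g.\tag{2.1}$$

We use the following *identification criterion* [15, Lemma 2], [21, Theorem 4.6]. Suppose that $\varphi$ is partly smooth at $x^*$ relative to a manifold $\mathcal M_{x^*}$ and that (SC) holds. If $x^k\to x^*$ and $\operatorname{dist}(0,\partial\psi(x^k))\to0$, then $x^k\in\mathcal M_{x^*}$ for all large $k$. Both convergence requirements hold if $z^k$ converges to a point of $Z$.

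### 2.1. Preparatory lemmas

The next three lemmas are proved in Appendix A.

**Lemma 2.1.** *(a) The relative boundary of a closed convex set $X$ is negligible in $X$.*

*(b) If $N\subseteq X$ are definable and $X\setminus N$ is dense in $X$, then $N$ is negligible in $X$.*

**Lemma 2.2 (Zero–one law).** *Let $B_k\in\sigma(\bigcup_j\mathcal F_j)$. Almost surely on $\{\limsup_k\mathbb P_k(B_k)>0\}$, infinitely many $B_k$ occur.*

**Lemma 2.3 (Change of measure).** *There are $b_*,C_*>0$, depending only on $\sigma$ and $\varsigma$, with the following property. For $k\le j<n$, let $u^j$ be $\mathcal F_j$-measurable with $\|u^j\|\le b_j\le b_*$, where $b_j$ is deterministic. Then there is a probability measure $\mathbb Q$ equivalent to $\mathbb P$ such that*

$$\mathbb E_j^{\mathbb Q}[e^j]=u^j,\qquad\mathbb E^{\mathbb Q}_j\|e^j\|^2\le2\sigma^2\qquad(k\le j<n),$$

*and $\mathbb P_k(B)\ge\mathbb Q_k(B)^2\exp(-C_*\sum_jb_j^2)$ for every event $B$.*

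### 2.2. Steering the iterates

Call $V$ a *$\Lambda$-gauge at $y$* if $V$ is convex, $\nabla V$ is $\Lambda$-Lipschitz, $V(y)=0$, and $V(z)\ge\frac12\|z-y\|^2$ for all $z$. Such a function satisfies

$$V(z)\le\tfrac\Lambda2\|z-y\|^2\qquad\text{and}\qquad\langle\nabla V(z),z-y\rangle\ge V(z).$$

Our main tool applies to (1.1) with any continuous map $F$.

**Proposition 2.4 (Steering).** *For all $K,\Lambda,c_0,\varepsilon>0$, there are $\pi,\delta>0$, depending only on these numbers and on $\sigma,\varsigma$, with the following property. Let $V$ be a $\Lambda$-gauge at a deterministic point $y$. Let $k<n$, and suppose that $w^2:=\sum_{j=k}^{n-1}\alpha_j^2\le1$ and that $\alpha_j\le\delta w$ for $k\le j<n$. Assume one of the following:*

*(i) $\langle\nabla V(z),F(z)\rangle\ge c_0\|F(z)\|^2$ for all $z$;*

*(ii) $\|F(z)\|\le K\alpha_jw^{-2}(\|z-y\|+w)$ for all $z$ and $k\le j<n$.*

*Then $\mathbb P_k(\|z^n-y\|\le\varepsilon w)\ge\pi$ on the event $\{\|z^k-y\|\le Kw\}$.*

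*Proof.* The constants $R>K$ and $\beta>0$ are chosen below. Let $T$ be the first $j\ge k$ with $\|z^j-y\|>Rw$. For $k\le j<\min\{T,n\}$, put

$$u^j=\beta\alpha_jw^{-2}(z^j-y)\ \text{ in case (i)},\qquad u^j=\beta\alpha_jw^{-2}(z^j-y)-F(z^j)\ \text{ in case (ii)},$$

and put $u^j=0$ otherwise. Then $\|u^j\|\le b_j:=B\alpha_j/w$, where $B:=\beta R+K(R+1)$, and $\sum_jb_j^2=B^2$. Take $\delta$ so small that

$$B\delta\le\min\{b_*,1\},\qquad\Lambda\delta\le c_0,\qquad\beta\delta^2\le1,$$

and let $\mathbb Q$ be given by Lemma 2.3. On $\{T>j\}$,

$$\begin{aligned}\mathbb E_j^{\mathbb Q}V(z^{j+1})&\le V(z^j)-\alpha_j\langle\nabla V(z^j),F(z^j)+u^j\rangle+\Lambda\alpha_j^2\big(\|F(z^j)\|^2+2\sigma^2\big)\\&\le(1-\beta\alpha_j^2/w^2)\,V(z^j)+C_1\alpha_j^2,\end{aligned}\tag{2.2}$$

with $C_1:=\Lambda(1+2\sigma^2)$. Indeed, the term containing $\|F(z^j)\|^2$ is absorbed by the inner product in case (i), and $\|F(z^j)\|\le1$ in case (ii).

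Suppose that $\|z^k-y\|\le Kw$. Optional stopping and iteration of (2.2) give, respectively,

$$\mathbb Q_k(T\le n)\le\frac{\Lambda K^2+2C_1}{R^2},\qquad\mathbb E^{\mathbb Q}_k[V(z^n);T>n]\le\Big(\frac{\Lambda K^2}{2}e^{-\beta}+\frac{C_1}\beta\Big)w^2.$$

Choose $R$ so that the first bound is at most $\frac14$, and $\beta$ so that the second is at most $\varepsilon^2w^2/8$. Markov's inequality yields $\mathbb Q_k(\|z^n-y\|\le\varepsilon w)\ge\frac12$. The claim follows with $\pi=\frac14\exp(-C_*B^2)$. ∎

## 3. Convex problems and the critical step size

### 3.1. The law of the limit

We first study (1.1) for a continuous map $F$ with $Z\ne\emptyset$, under two conditions.

- **(F.1)** There are $\Lambda,c_0>0$ and, for each $y\in Z$, a $\Lambda$-gauge $V_y$ at $y$ such that $\langle\nabla V_y,F\rangle\ge c_0\|F\|^2$.
- **(F.2)** For each $R>0$, there are $\mu>0$ and $p>2$ such that $\alpha_k=O(\rho_k^p)$ and $\langle\nabla V_y(z),F(z)\rangle\ge\mu\operatorname{dist}(z,Z)^p$ for all $y\in Z$ and $\|z\|\le R$.

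Condition (F.1) holds with $V_y=\frac12\|\cdot-y\|^2$ whenever $I-F$ is nonexpansive. Stochastic Krasnoselskii–Mann iterations are therefore included.

**Theorem 3.1.** *Under (F.1)–(F.2), $z^k$ converges a.s. to a random point $z^*\in Z$. The law of $z^*$ vanishes on every set that is negligible in $Z$, and its support is $Z$.*

*Proof.* Fix a countable dense set $Z_0\subseteq Z$.

**Step 1:** *Convergence.* Put $C_0=\Lambda\sigma^2/2$. Once $\Lambda\alpha_k\le c_0$, condition (F.1) gives

$$\mathbb E_kV_y(z^{k+1})\le V_y(z^k)-\tfrac{\alpha_k}2\langle\nabla V_y(z^k),F(z^k)\rangle+C_0\alpha_k^2.\tag{3.1}$$

By the Robbins–Siegmund theorem [23], a.s. $V_y(z^k)$ converges for all $y\in Z_0$ and $\sum_k\alpha_k\|F(z^k)\|^2<\infty$. Thus $\{z^k\}$ is bounded and has a cluster point $z^*\in Z$. For $y\in Z_0$,

$$\limsup_k\|z^k-y\|^2\le2\lim_kV_y(z^k)\le\Lambda\|z^*-y\|^2.$$

Letting $y\to z^*$ shows that $z^k\to z^*$.

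**Step 2:** *Almost surely, $\liminf_k\operatorname{dist}(z^k,Z)/\rho_k<\infty$.* Let $D_k:=\inf_{y\in Z_0}V_y(z^k)$, so that

$$\operatorname{dist}(z^k,Z)^2\le2D_k\le\Lambda\operatorname{dist}(z^k,Z)^2.$$

Fix $R$. By (3.1) and (F.2), there are $\mu',A>0$ such that, for large $k$, we have $\alpha_k\le A\rho_k^p$ and

$$\mathbb E_kD_{k+1}\le D_k-\mu'\alpha_kD_k^{p/2}+C_0\alpha_k^2\qquad\text{on }\{\|z^k\|\le R\}.\tag{3.2}$$

Put $q_k:=\alpha_k^2/\rho_k^2$ and $Y_k:=D_k/\rho_k^2+C_0$. Since $p>2$, we can choose $K\ge C_0$ with $\mu'K^{p/2-1}\ge4A$. If $D_k\ge K\rho_k^2$, then

$$\mu'\alpha_kD_k^{p/2}\ge\mu'K^{p/2-1}\alpha_k\rho_k^{p-2}D_k\ge4q_kD_k\ge2q_k\rho_k^2Y_k.$$

If also $\|z^k\|\le R$, then (3.2) and $\rho_{k+1}^2=(1-q_k)\rho_k^2$ give

$$\mathbb E_kY_{k+1}\le\frac{1-2q_k}{1-q_k}Y_k\le(1-q_k)Y_k.$$

Let $T$ be the first $j\ge k$ with $\|z^j\|>R$ or $D_j<K\rho_j^2$. Then

$$K\,\mathbb P_k(T>n)\le Y_k\prod_{j=k}^{n-1}(1-q_j)=Y_k\,\rho_n^2/\rho_k^2\longrightarrow0.$$

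Hence $D_j<K\rho_j^2$ infinitely often, a.s. on $\{\sup_j\|z^j\|\le R\}$. As $R$ is arbitrary, the claim follows.

**Step 3:** *Avoidance.* Let $N$ be porous in $Z$ with constant $\vartheta$. Fix $K$, let $k$ be large, and let $y_0\in Z_0$. There is $y\in Z$ with

$$\|y-y_0\|\le2\rho_k\qquad\text{and}\qquad\operatorname{dist}(y,N)\ge\vartheta\rho_k.$$

Indeed, take $y=y_0$ if $\operatorname{dist}(y_0,N)\ge\rho_k$, and otherwise use porosity at a point of $N$ nearest to $y_0$.

Apply Proposition 2.4(i) with $\varepsilon=\vartheta/2$, with $2K+4$ in place of $K$, and with $n$ so large that $w\ge\rho_k/2$. The step size requirement holds because $\sup_{j\ge k}\alpha_j=o(\rho_k)$. Letting $n\to\infty$, we obtain

$$\mathbb P_k(z^*\notin N)\ge\mathbb P_k\big(\|z^*-y\|\le\vartheta\rho_k/2\big)\ge\pi\qquad\text{on }\{\|z^k-y_0\|<K\rho_k\}.$$

Neither $\pi$ nor the lower bound on $k$ depends on $y_0$. Hence $\mathbb P_k(z^*\notin N)\ge\pi$ on $\{\operatorname{dist}(z^k,Z)<K\rho_k\}$. By Step 2, $\limsup_k\mathbb P_k(z^*\notin N)>0$ a.s. Lemma 2.2 now gives $z^*\notin N$ a.s.

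**Step 4:** *Support.* Fix $y\in Z$, $\varepsilon\in(0,1)$, and a large $k$. Suppose that a.s. $\|z^j-y\|>\varepsilon$ for all $j\ge k$. Apply Lemma 2.3 with $u^j=b_*(z^j-y)/\max\{1,\|z^j-y\|\}$. The first line of (2.2) gives

$$0\le\mathbb E_k^{\mathbb Q}V_y(z^n)\le V_y(z^k)-\tfrac12b_*\varepsilon^2\sum_{j=k}^{n-1}\alpha_j+2\Lambda\sigma^2\rho_k^2$$

for every $n$, contradicting (S.3). Thus $\mathbb P(\|z^j-y\|\le\varepsilon)>0$ for arbitrarily large $j$. On this event, (3.1) and Fatou's lemma give $\mathbb E_j\|z^*-y\|^2\le\Lambda(\varepsilon^2+\sigma^2\rho_j^2)$. Therefore $y$ lies in the support. ∎

### 3.2. Strict complementarity and identification

We return to Norm-SGD.

**Theorem 3.2.** *Let $f$ be convex and $\mathcal S\neq\emptyset$. Suppose that for each $R>0$, there are $\mu>0$ and $p>2$ with*

$$\psi(x)-\min\psi\ge\mu\operatorname{dist}(x,\mathcal S)^p\quad\text{for }\|x\|\le R,\qquad\text{and}\qquad\alpha_k=O(\rho_k^p).\tag{3.3}$$

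*(a) Almost surely, $x^k\to x^*\in\operatorname{ri}\mathcal S$. The law of $x^*$ has support $\mathcal S$ and vanishes on all sets that are negligible in $\mathcal S$.*

*(b) If some solution satisfies (SC), then $x^*$ satisfies (SC) a.s. If, in addition, $\varphi$ is partly smooth at the points of $\operatorname{ri}\mathcal S$, then a.s. $x^k\in\mathcal M_{x^*}$ for all large $k$.*

**Remark 3.3.**

- *(Polynomial steps)* If $\alpha_k\asymp k^{-\gamma}$ with $\gamma>\frac12$, then $\rho_k\asymp k^{1/2-\gamma}$, and the step size condition reads $\gamma\le p/(2p-2)$. Under quadratic growth, every $\gamma\in(\frac12,1)$ is admissible.
- *(A universal schedule)* If $\alpha_k\asymp1/(\sqrt k\log k)$, then $\rho_k^2\asymp1/\log k$, so the condition holds for all $p$. By the Łojasiewicz inequality, this schedule covers every semialgebraic or globally subanalytic convex problem with a solution.
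- *(Definable properties)* Let $\psi$ and $N\subseteq\mathcal S$ be definable. By (a) and Lemma 2.1(b), $\mathbb P(x^*\in N)>0$ if and only if $\dim N=\dim\mathcal S$.

*Proof of Theorem 3.2.* (a) The map $\operatorname{prox}_{\lambda\varphi}$ is the gradient of a convex function $\Phi$ [1]. For $y\in Z$ and $\bar x=\operatorname{prox}_{\lambda\varphi}(y)$, define

$$V_y(z):=\tfrac12\|z-y\|^2+\tfrac{\lambda L}2\big[\Phi(z)-\Phi(y)-\langle\bar x,z-y\rangle\big].$$

This is a gauge with $\Lambda=1+\lambda L/2$. Put $x=\operatorname{prox}_{\lambda\varphi}(z)$, $\Delta=\nabla f(x)-\nabla f(\bar x)$, and $G=\langle F(z),x-\bar x\rangle$. Convexity gives $G\ge\psi(x)-\min\psi$. Monotonicity of $\partial\varphi$ and cocoercivity of $\nabla f$ give $G\ge\|\Delta\|^2/L$. Since $z-y=x-\bar x+\lambda(F(z)-\Delta)$,

$$\begin{aligned}\langle\nabla V_y(z),F(z)\rangle&=(1+\tfrac{\lambda L}2)G+\lambda\|F(z)\|^2-\lambda\langle\Delta,F(z)\rangle\\&\ge\psi(x)-\min\psi+\tfrac\lambda2\|F(z)\|^2.\end{aligned}\tag{3.4}$$

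This proves (F.1). Moreover,

$$\operatorname{dist}(z,Z)\le(1+\lambda L)\operatorname{dist}(x,\mathcal S)+\lambda\|F(z)\|,$$

so (3.3) and (3.4) imply (F.2). The inequality $G\ge\|\Delta\|^2/L$ also shows that $\nabla f$ is constant on $\mathcal S$. By (2.1), $Z$ is therefore a translate of $\mathcal S$. Theorem 3.1 and Lemma 2.1(a) prove (a).

(b) Let $x\in\mathcal S$ and $g\in\partial\psi(x)$. Then $\langle g,s-x\rangle\le0$ for all $s\in\mathcal S$, and equality implies $g\in\partial\psi(s)$. A linear function that attains its maximum over a convex set at a relative interior point is constant on that set. Hence equality holds for all $g$ and $s$ if $x\in\operatorname{ri}\mathcal S$, and also if $0\in\operatorname{ri}\partial\psi(x)$. In both cases,

$$\partial\psi(x)=\bigcap_{s\in\mathcal S}\partial\psi(s).$$

Thus, if one solution satisfies (SC), so does every point of $\operatorname{ri}\mathcal S$. The identification criterion completes the proof. ∎

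### 3.3. Sharpness

Problem (1.2) has growth of order $p$, because $\operatorname{dist}(x,\mathcal S)\le(x_1+x_2)_+$ when $x_2\ge0$.

**Theorem 3.4.** *Apply Norm-SGD to (1.2) with independent standard Gaussian errors, any $z^0$, and $\alpha_k=a(k+1)^{-\gamma}$, where $a>0$ and $\gamma\in(\frac12,1]$. The limit satisfies (SC) a.s. if and only if $\gamma\le p/(2p-2)$.*

*Proof.* Sufficiency follows from Theorem 3.2. Let $\gamma>p/(2p-2)$. We can then choose $\beta$ with

$$\frac{1-\gamma}{p-2}<\beta<\gamma-\frac12.$$

Put $M^k:=\sum_{j\ge k}\alpha_je^j$. The series $\sum_jj^\beta\alpha_je^j$ converges a.s., so $k^\beta M^k\to0$ by Abel summation. For large $m$, the events

$$\{\|M^k\|\le\tfrac12k^{-\beta}\text{ for all }k\ge m\}\qquad\text{and}\qquad\{\|z^m-(\tfrac12,0)\|\le\tfrac1{10}\}$$

are independent and have positive probability. We work on their intersection. The sequence $y^k:=z^k-M^k$ obeys

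$$y^{k+1}=y^k-\alpha_k\phi'(s_k)(1,1)+\alpha_k\lambda^{-1}\big(0,(z_2^k)_-\big),\qquad s_k:=z_1^k+(z^k_2)_+.$$

We show by induction that $1\ge y_1^k\ge\max\{k^{-\beta},y_2^k\}$ for all $k\ge m$. This is true for $k=m$. If it holds at $k$, then $s_k\le3y_1^k$. For large $k$, the function $t\mapsto t-\alpha_k(3t)^{p-1}$ increases on $[0,1]$. Since $\gamma+\beta(p-2)>1$, we obtain

$$1\ge y_1^{k+1}\ge k^{-\beta}-3^{p-1}\alpha_kk^{-\beta(p-1)}\ge(k+1)^{-\beta}.$$

If $z_2^k\ge0$, the difference $y_1-y_2$ does not change in this step. If $z_2^k<0$, then $\alpha_k\le\lambda$ gives

$$y_2^{k+1}\le y_2^k-z_2^k\le\tfrac12k^{-\beta}\le y_1^{k+1}.$$

This completes the induction.

Step 1 of Theorem 3.1 uses only (F.1), so $x^k\to x^*\in\mathcal S$. The induction gives $x_1^*\ge0$, which forces $x^*=0$. There $\partial\psi(0)=\{0\}\times(-\infty,0]$, and (SC) fails. ∎

For $p\ge4$, the hypothesis (SC) of [21, Theorem 4.7] thus fails with positive probability throughout the range $\gamma\in(\frac23,1]$ considered there. More slowly decaying steps make it hold a.s.

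### 3.4. Linear and semidefinite programs

Consider $\min\{\langle c,x\rangle:x\in\mathcal A\cap\mathcal K\}$, where $\mathcal A=\{x:Ax=b\}$ and $\mathcal K$ is a closed, convex, semialgebraic cone. Assume that the set $\mathcal P$ of primal solutions and the set $\mathcal D$ of optimal dual slacks are nonempty, and that there is no duality gap. Let

$$F(z):=\Pi_{\mathcal K}(z)-\Pi_{\mathcal A}\big(2\Pi_{\mathcal K}(z)-z-c\big)$$

be the Douglas–Rachford residual, where $\Pi$ denotes projection.

**Corollary 3.5.** *Run (1.1) with this $F$ and $\alpha_k\asymp1/(\sqrt k\log k)$. Then $(\Pi_{\mathcal K}(z^k),\Pi_{\mathcal K}(z^k)-z^k)$ converges a.s. to a point of $\operatorname{ri}\mathcal P\times\operatorname{ri}\mathcal D$. If $\mathcal K=\mathbb R^d_+$, the signs of $z^k$ a.s. give the optimal partition for all large $k$.*

*Proof.* The map $F$ is firmly nonexpansive [1] and semialgebraic. This gives (F.1), and the Łojasiewicz inequality gives (F.2). Write the Moreau decomposition as $z=x-s$, with $x\in\mathcal K$, $s\in\mathcal K^*$, and $\langle x,s\rangle=0$. Then $F(z)=0$ means that $x\in\mathcal A$ and $c-s\in\operatorname{range}A^\top$. Hence $Z=\mathcal P-\mathcal D$. Theorem 3.1 and Lemma 2.1(a) give

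$$z^*\in\operatorname{ri}Z=\operatorname{ri}\mathcal P-\operatorname{ri}\mathcal D,$$

and uniqueness of the decomposition proves the first claim. For linear programs, such pairs are strictly complementary by the Goldman–Tucker theorem [11]. Thus $z^*$ has no zero coordinate, and the signs of $z^k$ are eventually those of $z^*$. ∎

## 4. Nonconvex problems

We now drop convexity of $f$, and $F$ is again the normal map. We assume a two-sided KL inequality.

- **(H.3)** There is $\mu>0$ such that, for each stationary point $\bar x$, the bound $2\mu|\psi(x)-\psi(\bar x)|\le\operatorname{dist}(0,\partial\psi(x))^2$ holds whenever $(x,\psi(x))$ is sufficiently close to $(\bar x,\psi(\bar x))$.

### 4.1. The merit function near a stationary point

Following [21], put $\xi:=(2+2\lambda^2L^2)^{-1}$ and

$$H(z):=\psi(\operatorname{prox}_{\lambda\varphi}(z))+\tfrac{\xi\lambda}2\|F(z)\|^2.$$

Proposition 2.5 of [21], applied to a single step with error $\pm b$, states that

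$$H\big(y-\alpha(F(y)+b)\big)\le H(y)-\tfrac\xi8\alpha\|F(y)\|^2+8\alpha\|b\|^2\tag{4.1}$$

for all $y,b\in\mathbb R^d$ and $0<\alpha\le\sqrt\xi/(8L_\lambda)$. Since $\psi$ is $L$-weakly convex and $F$ is Lipschitz, we also have

$$H(z)\le H(y)+C\big(\|F(y)\|+\|z-y\|\big)\|z-y\|.\tag{4.2}$$

In particular, $H$ is locally Lipschitz.

Fix $\bar z\in Z$ and put $h:=H-H(\bar z)$. By (H.3), there is $r>0$ such that

$$|h(z)|\le\kappa\|F(z)\|^2\quad\text{on }U:=\bar B(\bar z,3r),\qquad\kappa:=\tfrac1{2\mu}+\tfrac{\xi\lambda}2.\tag{4.3}$$

Throughout this section, $C$ denotes deterministic constants that do not depend on iteration indices. We first show that $h$ decreases quadratically away from every stationary point that is not a local minimizer.

**Lemma 4.1.** *There are $C,s_0>0$ with the following property. If $q\in Z\cap\bar B(\bar z,r)$, $\operatorname{prox}_{\lambda\varphi}(q)\notin\mathcal S$, and $0<s<s_0$, then some $y$ satisfies $\|y-q\|\le Cs$ and $h(y)=-s^2$.*

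*Proof.* Let $x_q=\operatorname{prox}_{\lambda\varphi}(q)$ and $t=\xi\lambda$. Since $tL\le\frac14$, the map $\operatorname{prox}_{t\psi}$ is single-valued and continuous, and it fixes $x_q$. Take $x_0$ near $x_q$ with $\psi(x_0)<\psi(x_q)$. Put $x_1=\operatorname{prox}_{t\psi}(x_0)$ and $g=(x_0-x_1)/t\in\partial\psi(x_1)$. Let $y_0$ correspond to $(x_1,g)$ through (2.1). Then

$$H(y_0)=\psi(x_1)+\tfrac t2\|g\|^2\le\psi(x_0)<H(q),$$

and $h(q)=0$ by (4.3). As $x_0\to x_q$, we have $y_0\to q$. We may thus assume that $\|y_0-q\|\le s$ and $-s^2<h(y_0)<0$.

Follow the flow $\dot y=-F(y)$ from $y_0$. By (4.1), the derivative of $h$ along the flow is at most $-\frac\xi8\|F(y)\|^2$. While $y\in U$, inequality (4.3) shows that the derivative of $\sqrt{-h(y)}$ is at least

$$\frac{\xi}{16\sqrt\kappa}\|\dot y\|\ \ge\ \frac\xi{16\kappa}\sqrt{-h(y)}.$$

For small $s$, the flow therefore reaches the level $-s^2$ inside $U$, after a length of at most $16\sqrt\kappa\,s/\xi$. ∎

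### 4.2. Generic local minimizers and identification

**Theorem 4.2.** *Let (H.3) hold, and let $\alpha_k=a/k$ for all large $k$, where $a\ge8\lambda+8/(\xi\mu)$. Let $N$ be negligible in $\mathcal S$. Almost surely on the event that $x^k$ converges, its limit belongs to $\mathcal S\setminus N$.*

**Corollary 4.3.** *In addition, let $\psi$ be definable and $\liminf_k\|x^k\|<\infty$ a.s. Then $x^k$ converges a.s. to a local minimizer $x^*$. If (SC) holds on a dense subset of $\mathcal S$, then it holds at $x^*$ a.s. If, moreover, $\varphi$ is partly smooth at the points of $\mathcal S$, then a.s. $x^k\in\mathcal M_{x^*}$ for all large $k$.*

*Proof.* Under these assumptions, $x^k$ converges a.s. by [21, Theorem 4.2]. The points of $\mathcal S$ that violate (SC) form a definable set. Apply Lemma 2.1(b), Theorem 4.2, and the identification criterion. ∎

**Remark 4.4.**

- *(Quadratic programs)* Condition (H.3) holds if $f$ and $\varphi$ are piecewise linear-quadratic; see Appendix B. With the stated step sizes, Norm-SGD thus converges a.s. to a local minimizer of every quadratic program over a polytope, however degenerate.
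- *(The exponent)* Problem (1.2) has KL exponent $1-1/p$, and $p>2$ is arbitrary. By the proof of Theorem 3.4, the exponent $\frac12$ in Theorem 4.2 cannot be increased.

#### Proof of Theorem 4.2

We may assume that $N$ is porous in $\mathcal S$ with constant $\vartheta$. By [21, Theorem 3.6], $F(z^k)\to0$ a.s., so convergence of $x^k$ implies $z^k\to z^*\in Z$. Countably many balls $B(\bar z,r)$ as in (4.3) cover $Z$. It therefore suffices to fix one such ball and an integer $m$, and to work on the event

$$\Omega_0:=\big\{z^j\to z^*\in Z\cap\bar B(\bar z,r),\ \text{ and }\ \|z^j-\bar z\|\le2r\text{ for all }j\ge m\big\}.$$

**Step 1:** *Removing the noise.* Fix a large $n\ge m$. For $j\ge n$, define

$$\eta^j:=-\frac a{j-1}\sum_{i=n}^{j-1}e^i,\qquad y^j:=z^j-\eta^j.$$

Then $y^n=z^n$, $\eta^{j+1}=(1-\frac1j)\eta^j-\alpha_je^j$, and $\mathbb E_n\|\eta^j\|^2\le a^2\sigma^2/j$. Hence

$$y^{j+1}=y^j-\alpha_j\big(F(y^j)+b^j\big),\qquad b^j:=F(z^j)-F(y^j)-\eta^j/a,$$

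where $\mathbb E_n\|b^j\|^2\le C/j$.

Let $A_n:=\{y^j\in U\text{ for all }j\ge n\}$. The sequence $\|\eta^j\|^2+\sigma^2\rho_j^2$ is a nonnegative supermartingale, so

$$\mathbb P_n(\Omega_0\setminus A_n)\le\mathbb P_n\big(\sup\nolimits_j\|\eta^j\|>r\big)\le C/n.\tag{4.4}$$

**Step 2:** *Distance to the limit.* Let $u_j:=\mathbb E_n[h(y^j)_+;\ y^n,\dots,y^j\in U]$. The assumption on $a$ says that $\xi a/(8\kappa)\ge2$. Thus (4.1) and (4.3) give

$$u_{j+1}\le(1-2/j)\,u_j+C/j^2.$$

Multiplying by $j(j-1)$ and summing, we obtain

$$u_j\le C\delta_j^2,\qquad\delta_j^2:=\frac1j+\frac{n^2}{j^2}\,h(z^n)_+.$$

Almost surely, $\sum_j\alpha_j\|b^j\|^2<\infty$. On $A_n$, inequality (4.1) therefore shows that $h(y^j)$ converges and that $\sum_j\alpha_j\|F(y^j)\|^2<\infty$. By (4.3), the limit of $h(y^j)$ is zero. Summing (4.1) gives

$$\frac\xi8\sum_{i\ge j}\alpha_i\|F(y^i)\|^2\le h(y^j)+8\sum_{i\ge j}\alpha_i\|b^i\|^2\qquad\text{on }A_n.\tag{4.5}$$

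The last sum has conditional expectation at most $C/j$. Since $\sum_{i=j}^{2j-1}\alpha_i\le a$, the Cauchy–Schwarz inequality yields

$$\mathbb E_n\Big[\sum_{i=j}^{2j-1}\|y^{i+1}-y^i\|;\ A_n\Big]\le C\delta_j.$$

We have $\delta_{2j}\le\delta_j/\sqrt2$ and $\eta^j\to0$ in $L^2$. Summing over dyadic blocks thus gives

$$\mathbb E_n\big[\|z^j-z^*\|;\ A_n\cap\Omega_0\big]\le C\delta_j\qquad(j\ge n).\tag{4.6}$$

Together with (4.4), these estimates have three consequences, for every $t>0$.

- **(a)** Almost surely on $\Omega_0$, $\liminf_j\sqrt j\,\|z^j-z^*\|<\infty$.
- **(b)** On $\{h(z^n)\le1/n\}$, we have $\mathbb P_n(\Omega_0,\ \|z^*-z^n\|\ge t/\sqrt n)\le C/t+C/n$.
- **(c)** On $\{h(z^n)\le-t/n\}$, we have $\mathbb P_n(\Omega_0)\le C/t+C/n$.

For (a), apply Fatou's lemma to (4.6) and then let $n\to\infty$. For (b) and (c), take $j=n$ in (4.6) and (4.5), respectively, and use Markov's inequality.

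**Step 3:** *Choosing a target.* Let $W$ be one of the two Borel sets

$$\{q\in Z\cap\bar B(\bar z,r):\operatorname{prox}_{\lambda\varphi}(q)\in N\},\qquad\{q\in Z\cap\bar B(\bar z,r):\operatorname{prox}_{\lambda\varphi}(q)\notin\mathcal S\}.$$

We must show that $E:=\Omega_0\cap\{z^*\in W\}$ is a null event. Fix $\varepsilon\in(0,1]$ with $\kappa L_\lambda^2\varepsilon^2\le1$. We claim that there is $K_1$ such that, for all large $n$ and all $q\in W$, some deterministic $y$ satisfies

$$\|y-q\|\le K_1/\sqrt n\qquad\text{and}\qquad\mathbb P_n(E)\le\tfrac12\ \text{ on }\{\|z^n-y\|\le\varepsilon/\sqrt n\}.\tag{4.7}$$

For the first set, use porosity at $\operatorname{prox}_{\lambda\varphi}(q)$ with radius $t/\sqrt n$ to obtain a point $x'\in\mathcal S$. Put $y=x'-\lambda\nabla f(x')\in Z$. By (2.1) and nonexpansiveness of the proximity operator,

$$\|y-q\|\le(1+\lambda L)\,t/\sqrt n,\qquad\operatorname{dist}(y,W)\ge\vartheta t/\sqrt n.$$

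If $\|z^n-y\|\le\varepsilon/\sqrt n$, then $h(z^n)\le1/n$ by (4.3). Hence (b) gives $\mathbb P_n(E)\le C/(\vartheta t-1)+C/n$.

For the second set, take $y$ from Lemma 4.1 with $s=t/\sqrt n$. Then $\|F(y)\|\le Ct/\sqrt n$. If $\|z^n-y\|\le\varepsilon/\sqrt n$, then (4.2) gives $h(z^n)\le(-t^2+Ct+C)/n$, and (c) applies.

In both cases, a sufficiently large fixed $t$ proves (4.7).

**Step 4:** *Steering to the target.* Fix $K$, let $k$ be large, and put $n=2k$. In Proposition 2.4, we then have

$$\frac a{2\sqrt k}\le w\le\frac a{\sqrt k},\qquad\frac{\alpha_j}{w^2}\ge\frac1{2a},\qquad\frac{\alpha_j}w\le\frac2{\sqrt k}.$$

Let $q\in W$, and let $y$ be as in (4.7). Since $F(q)=0$,

$$\|F(z)\|\le L_\lambda\big(\|z-y\|+K_1/\sqrt n\big).$$

Thus Proposition 2.4(ii) applies with $V=\frac12\|\cdot-y\|^2$ and with constants independent of $k$ and $q$. Combined with (4.7), it gives

$$\mathbb P_k(E^c)\ge\pi/2\qquad\text{on }\{\|z^k-q\|<K/\sqrt k\}.$$

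Letting $q$ range over a countable dense subset of $W$, we obtain the same bound on $\{\operatorname{dist}(z^k,W)<K/\sqrt k\}$. By (a), $\limsup_k\mathbb P_k(E^c)>0$ a.s. on $E$. Lemma 2.2 yields $\mathbb P(E)=0$. ∎

## 5. Sampling noise in sparse regression

We finally show that added noise is unnecessary for the Lasso and for sparse logistic regression. Let

$$f=\frac1n\sum_{i=1}^nf_i,\qquad f_i(x)=\phi_i(a_i^\top x),\qquad\varphi=\nu\|\cdot\|_1,\quad\nu>0,$$

where each $\phi_i\ge0$ is $C^2$ with a positive, bounded second derivative. Take $g^k=\nabla f_{i_k}(x^k)$ with independent uniform indices $i_k$. Conditions (S.2) and (S.4) are not assumed.

Let $A$ have rows $a_i^\top$. The set $\mathcal S$ is compact. By strict convexity, $Ax$, $\|x\|_1$, and all $\nabla f_i(x)$ are constant on it. In particular, the noise is orthogonal to $\mathcal S-\mathcal S$. Let $\bar g$ be the value of $\nabla f$ on $\mathcal S$, and put

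$$\mathcal I:=\bigcup_{x\in\mathcal S}\operatorname{supp}(x)\ \subseteq\ \mathcal E:=\{j:|\bar g_j|=\nu\}.$$

A solution satisfying (SC) exists exactly when $\mathcal I=\mathcal E$.

**Theorem 5.1.** *Let $\alpha_k=a(k+1)^{-\gamma}$ with $\gamma\in(\frac12,1)$. Suppose that, for each $j\in\mathcal E$, the values of $\partial_jf_1,\dots,\partial_jf_n$ on $\mathcal S$ are not all equal. Then, almost surely:*

*(a) $x^k\to x^*\in\mathcal S$ and $\operatorname{supp}(x^*)=\mathcal I$;*

*(b) for $j\notin\mathcal E$, we have $x_j^k=0$ for all large $k$;*

*(c) for $j\in\mathcal E\setminus\mathcal I$, both $x_j^k=0$ and $x_j^k\ne0$ occur infinitely often.*

*Hence the support is identified in finite time if and only if some solution satisfies (SC).*

*Proof.* After sign changes, we may assume that $\bar g_j=-\nu$ for all $j\in\mathcal E$. All solutions are then nonnegative.

**Step 1:** *Convergence and scale.* Since $\|e^k\|\le C(1+\|z^k\|)$, inequality (3.1) holds with $C(1+\|z^k\|^2)$ in place of $C_0$. The Robbins–Siegmund argument still gives $z^k\to z^*=x^*-\lambda\bar g$ with $x^*\in\mathcal S$. This implies (b).

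For $\bar x\in\mathcal S$ and $x$ in a bounded set,

$$\psi(x)-\min\psi\ge c\|Ax-A\bar x\|^2+\big(\nu\|x\|_1+\langle\bar g,x\rangle\big)$$

for some $c>0$. Both terms are nonnegative, and they vanish together exactly on $\mathcal S$. Hoffman's bound therefore gives quadratic growth, so (3.2) holds with $p=2$. As $\gamma<1$, induction yields

$$\mathbb E\big[D_k;\ \max\nolimits_{i\le k}\|z^i\|\le R\big]=O(\alpha_k).$$

By Fatou's lemma, a.s. there is $K\in\mathbb N$ for which the event

$$G_k:=\{\operatorname{dist}(z^k,Z)\le K\sqrt{\alpha_k}\}$$

occurs infinitely often.

**Step 2:** *Excursions of one coordinate.* Fix $j\in\mathcal E$ and $s\in\{\pm1\}$. There are $r,M,c>0$ such that

$$\|e^i\|\le M,\qquad\|F(z^i)\|\le M,\qquad\mathbb E_i[(e_j^i)^2]\ge c$$

whenever $\operatorname{dist}(z^i,Z)\le r$. Put

$$\tau:=\min\Big\{\frac r{8M},\ \frac1{4M^2},\ \frac1{4L_\lambda},\ \frac c{32L_\lambda M^2}\Big\},\qquad m:=\lfloor\tau/\alpha_k\rfloor.$$

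We claim that, for all $K,K'$ and large $k$, the event

$$B_k:=\big\{s(z^i_j-z_j^k)\ge K'\sqrt{\alpha_k}\ \text{ for all }k+m\le i\le k+2m\big\}$$

has conditional probability bounded away from zero on $G_k$.

On $G_k$, the iterates stay within distance $r$ of $Z$ until time $k+2m$. There, define $\mathbb Q$ by the density $\prod_{i=k}^{k+2m-1}(1-s\beta\sqrt{\alpha_k}\,e^i_j)$, where $\beta>0$ is fixed. This density is positive for large $k$, and its conditional second moment is at most $\exp(2\tau\beta^2M^2)$. The means $u^i:=\mathbb E_i^{\mathbb Q}[e^i]$ satisfy

$$\|u^i\|\le\beta M^2\sqrt{\alpha_k},\qquad-su_j^i\ge c\beta\sqrt{\alpha_k}.$$

By Kolmogorov's inequality, with $\mathbb Q_k$-probability at least $\frac12$, all partial sums of $\alpha_i(e^i-u^i)$ over this window have norm at most $\sqrt{\alpha_k}$. On that event, $\Delta:=\max_{k\le i\le k+2m}\|z^i-z^k\|/\sqrt{\alpha_k}$ satisfies

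$$\Delta\le2\tau L_\lambda(K+\Delta)+2\tau\beta M^2+1.$$

Hence $K+\Delta\le2K+2+4\tau\beta M^2$. Since $m=o(k)$, the step sizes in each half of the window sum to at least $\tau/2$. For $k+m\le i\le k+2m$, it follows that

$$\frac{s(z_j^i-z_j^k)}{\sqrt{\alpha_k}}\ge\frac{c\beta\tau}2-2\tau L_\lambda(K+\Delta)-1\ge\frac{c\beta\tau}4-K-2.$$

Choosing $\beta$ large and applying the Cauchy–Schwarz inequality proves the claim. By Lemma 2.2, a.s. there is $K$ such that $G_k\cap B_k$ occurs infinitely often, for both signs and every $K'\in\mathbb N$.

If $j\notin\mathcal I$, every point of $Z$ has $j$-th coordinate $\lambda\nu$. Taking $K'>K$ shows that $z_j^k$ crosses the threshold $\lambda\nu$ infinitely often, which proves (c).

**Step 3:** *Maximal support.* Suppose that $x_j^*=0$ for some $j\in\mathcal I$. For $l\in\mathcal E$ and large $i$, we have $z_l^i>0$ and hence

$$\lambda^{-1}(z_l^i-x_l^i)=\nu-\lambda^{-1}(z_l^i-\lambda\nu)_-.$$

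For $\bar x\in\mathcal S$, the vector $\bar x-x^*$ is supported in $\mathcal E$, has coordinate sum zero, and is orthogonal to $g^i$. Therefore

$$\langle\bar x-x^*,z^{i+1}-z^i\rangle=\frac{\alpha_i}\lambda\sum_{l\in\mathcal E}(\bar x_l-x^*_l)(z_l^i-\lambda\nu)_-.$$

The terms with $x_l^*>0$ eventually vanish, and the others are nonnegative. Summing, we obtain, for large $k$ and all $\bar x\in\mathcal S$,

$$\langle\bar x-x^*,z^*-z^k\rangle\ge\frac{\bar x_j}\lambda\sum_{i\ge k}\alpha_i(z_j^i-\lambda\nu)_-\ge0.\tag{5.1}$$

As $Z-z^*=\mathcal S-x^*$, this shows that $z^*=\Pi_Z(z^k)$. On $G_k$, we thus have $\|z^k-z^*\|\le K\sqrt{\alpha_k}$, and $z_j^*=\lambda\nu$. Choose $\bar x$ with $\bar x_j>0$, and take $s=-1$. On $G_k\cap B_k$, inequality (5.1) gives

$$K\operatorname{diam}\mathcal S\ge\frac{\bar x_j\tau}{2\lambda}(K'-K).$$

This is false for large $K'$, which proves (a). ∎

## 6. Conclusion

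Strict complementarity at the random limit of Norm-SGD can be replaced by a condition on the problem. In the convex case, one strictly complementary solution suffices, up to a sharp step size threshold. In the definable nonconvex case with KL exponent $\frac12$, a dense set of strictly complementary local minimizers suffices. Our nonconvex theorem is limited to step sizes of order $1/k$, and its extension to more slowly decaying steps remains open. We have also not determined when the law of the limit has a density on the solution set.

## Appendix A. Proofs of the preparatory lemmas

**Proof of Lemma 2.1.** (a) Let $X$ contain the relatively open ball of radius $\delta$ around $s_0$. Let $q$ be a relative boundary point with $\|q-s_0\|\le R$, and let $r<R$. Then $y=q+(r/R)(s_0-q)\in X$ is within distance $r$ of $q$, and at distance at least $\delta r/R$ from the relative boundary. Take the union over $R\in\mathbb N$.

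(b) We use induction on $m=\dim N$ and the dimension theory in [7, Chapter 4]. The hypothesis passes to definable subsets of $N$, so we may assume that $N$ is a cell. Define

$$A:=\{(q,r)\in N\times(0,\infty):\ \|y-q\|=\operatorname{dist}(y,N)=r\text{ for some }y\in X\}.$$

Cells are locally closed. Hence a point of $X\setminus N$ close to $q\in N$ has a nearest point in $N$, which is also close to $q$. It follows that $N\times\{0\}\subseteq\operatorname{cl}A$.

The boundary $\Gamma$ of $A$ in $N\times(0,\infty)$ has dimension at most $m$. Since $\operatorname{cl}\Gamma\setminus\Gamma$ has smaller dimension, the set $N_1:=\{q\in N:(q,0)\in\operatorname{cl}\Gamma\}$ has dimension less than $m$, and it is empty if $m=0$. By induction, $N_1$ is negligible.

Each $q\in N\setminus N_1$ has a compact connected neighborhood $W$ in $N$ such that $W\times(0,r_0)$ misses $\Gamma$ for some $r_0>0$. This connected set meets $A$, so it lies in $A$. Thus $W$ is porous in $X$ with $\vartheta=1$. Countably many such sets cover $N\setminus N_1$. ∎

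**Proof of Lemma 2.2.** For $k\ge n$, we have $\mathbb P_k(B_k)\le\mathbb P_k(\bigcup_{j\ge n}B_j)$. By Lévy's martingale convergence theorem, the right side converges a.s. to the indicator of $\bigcup_{j\ge n}B_j$. Now let $n\to\infty$. ∎

**Proof of Lemma 2.3.** Put $M=2\sigma^2/\varsigma$ and $\hat e^j=e^j\mathbf 1_{\{\|e^j\|\le M\}}$. For unit vectors $v$,

$$\mathbb E_j|\langle v,\hat e^j\rangle|\ge\varsigma-\sigma^2/M=\varsigma/2.$$

Hence $\Sigma_j:=\mathbb E_j[\hat e^j(\hat e^j)^\top]\succeq\frac{\varsigma^2}4I$. Define

$$\zeta_j:=\langle\Sigma_j^{-1}u^j,\ \hat e^j-\mathbb E_j\hat e^j\rangle.$$

Then $\mathbb E_j[\zeta_j]=0$ and, by (S.1), $\mathbb E_j[\zeta_je^j]=u^j$. Moreover, $|\zeta_j|\le8M\varsigma^{-2}b_j\le\frac12$ if $b_*=\varsigma^2/(16M)$. The measure $d\mathbb Q=\prod_{j=k}^{n-1}(1+\zeta_j)\,d\mathbb P$ therefore has the stated moments. Given $\mathcal F_k$, the second moment of its density is at most $\exp(C_*\sum_jb_j^2)$, where $C_*=64M^2\varsigma^{-4}$. The Cauchy–Schwarz inequality gives the last claim. ∎

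## Appendix B. Piecewise linear-quadratic problems

If $f$ and $\varphi$ are piecewise linear-quadratic, then $F$ is piecewise affine, and the stationary set is a finite union of polyhedra. By [24], there is $\kappa_0>0$ such that $\operatorname{dist}(z,Z)\le\kappa_0\|F(z)\|$ whenever $\|F(z)\|$ is small. For $g\in\partial\psi(x)$ and a stationary point $x'$, weak convexity gives

$$|\psi(x)-\psi(x')|\le\|g\|\,\|x-x'\|+\tfrac L2\|x-x'\|^2.$$

Taking $g=0$ shows that $\psi$ is constant on each of the polyhedra.

Now let $x$ be close to a stationary point $\bar x$, and let $x'$ be a stationary point nearest to $x$. Then $\psi(x')=\psi(\bar x)$. For small $g$, (2.1) gives $\|x-x'\|\le\kappa_0\|g\|$. Hence $2\mu|\psi(x)-\psi(\bar x)|\le\|g\|^2$ with $\mu=(2\kappa_0+L\kappa_0^2)^{-1}$. If $g$ is not small, this inequality is immediate once $\psi(x)$ is close to $\psi(\bar x)$. Thus (H.3) holds.
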